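# On Second-Order Conic Representability of Variational Inequalities with Strongly Monotone Lipschitz Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juditsky and Nemirovski showed that a monotone variational inequality on a compact conic representable domain reduces to a conic problem, provided that a conic representation of its operator is supplied. We prove that such a representation exists for every strongly monotone Lipschitz semialgebraic operator. Besides the cones describing the domain, it uses only linear constraints and three-dimensional Lorentz cones. The operator need not be smooth or potential, and the domain need not be bounded. In particular, a strongly monotone Lipschitz field on a closed second-order cone representable domain with nonempty interior is second-order cone representable *if and only if* it is semialgebraic. We also show that Lipschitz continuity cannot be weakened to Hölder continuity, and that strong monotonicity cannot be dropped even for rational fields.

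## 1 Introduction

A convex problem can be passed to a conic solver once its ingredients are described by conic constraints. Building on [14, Section 7.4], Juditsky and Nemirovski [12] defined such descriptions for convex-concave functions and for monotone vector fields. Their main result on variational inequalities (VIs) [12, Proposition 4.1] converts a representation of a field on a compact domain into a conic feasibility problem whose solutions solve the VI. The saddle point part of this theory has since been implemented in [17].

The scope of this result depends on which fields have a representation. The supply in [12] consists of affine fields, univariate rational fields, fields built from functions already known to be representable, and what the calculus produces from these. For Lorentz and semidefinite cones, being semialgebraic is a necessary condition. It is natural to ask when it is sufficient.

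For convex sets, this question has been studied extensively. Not all convex semialgebraic sets are semidefinite representable [18, 3]. Helton and Nie [11] proved that compact ones with smooth, positively curved boundary are. The closest result to ours is due to Scheiderer [20], who showed that Lorentz cones suffice when the boundary is Nash-smooth and strictly positively curved. These proofs work with Hessians at smooth points and rely on compactness. Operators of VIs, however, are typically not gradients, and they often involve projections, maxima or eigenvalues, which destroy smoothness.

Below we settle the question for strongly monotone Lipschitz fields. Section 3 strengthens the reduction of [12]: these fields, when semialgebraic, may enter the operator with no representation supplied, and compactness of the domain is replaced by solvability of the VI. Section 4 shows that the assumptions are essential. The main step, proved in the Appendix, is a sum-of-squares certificate for quadratic forms which are positive on the secants of an arbitrary semialgebraic set. Passing from certificates to representations is the factorization method of [21, 9], and the use of squares of tensor rank two is taken from Scheiderer [19, 20]. Our result is an existence theorem and gives no bound on the size of the representation.

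## 2 Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm. We fix a family $\mathcal K$ of regular cones which contains $\mathbb R_+$ and the Lorentz cone $\mathbf L^3\cong\mathbf S^2_+$, and is closed under finite products and duality.

• A set is *$\mathcal K$-representable* if it has the form
$$\mathcal X=\{x:\exists v:\ Ax+Bv\le_{\mathbf K}b\},\qquad \mathbf K\in\mathcal K.\tag{1}$$
The representation is *essentially strictly feasible* if some feasible point satisfies its non-polyhedral part strictly.

• With a field $F:\mathcal X\to\mathbb R^n$ we associate
$$\varphi_F(x,y)=\langle F(x)-F(y),x-y\rangle .$$
The field is *monotone* if $\varphi_F\ge0$, and *strongly monotone with modulus* $\mu>0$ if $\varphi_F\ge\mu|x-y|^2$. For continuous monotone $F$, a *solution* to $\mathrm{VI}(F,\mathcal X)$ is a point $x_*\in\mathcal X$ with $\langle F(x_*),y-x_*\rangle\ge0$ for all $y\in\mathcal X$. The dual gap is $\epsilon_{\rm VI}(x)=\sup_{y\in\mathcal X}\langle F(y),x-y\rangle$.

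• Following [12], a *$\mathcal K$-representation of $(F,\mathcal X)$* is a $\mathcal K$-representable set $\mathcal T\subset\mathbb R\times\mathbb R^n\times\mathcal X$ which is stable under increasing the first coordinate, contains all triples $(\langle F(x),x\rangle,F(x),x)$ with $x\in\mathcal X$, and satisfies
$$t-\langle g,y\rangle\ge\langle F(y),x-y\rangle\qquad\forall (t,g,x)\in\mathcal T,\ y\in\mathcal X.\tag{2}$$
Thus $\mathcal T$ lies in the epigraph of the Fitzpatrick function of $F$. An *almost representation* is required only to contain the triples $(t,F(x),x)$ with $t>\langle F(x),x\rangle$.

• A field is *admissible* if it is Lipschitz and strongly monotone on its domain, and its graph is semialgebraic. The domain need not be convex, closed or bounded.

## 3 Well-structured strongly monotone fields

### 3.1 Main result

**Theorem 3.1.** *Let $\mathcal X\neq\emptyset$ be given by (1), and let*
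$$F(x)=F_0(x)+\sum_{i=1}^I B_i^TF_i(B_ix+d_i),\qquad x\in\mathcal X.$$
*Here $F_0$ is a continuous monotone field with a $\mathcal K$-representation on $\mathcal X$ (e.g., $F_0=0$), and each $F_i$, $i\geq1$, is an admissible field with modulus $\mu_i$ whose domain contains $B_i\mathcal X+d_i$. Fix $\nu_i\in[0,\mu_i)$ and put $\Omega(h)=\sum_i\nu_i|B_ih|^2$.*

*(i) The pair $(F,\mathcal X)$ has a $\mathcal K$-representation $\mathcal T$ such that*
$$t-\langle g,y\rangle\ge\langle F(y),x-y\rangle+\Omega(x-y)\qquad\forall (t,g,x)\in\mathcal T,\ y\in\mathcal X.\tag{3}$$
*It is obtained from the representations of $\mathcal X$ and $F_0$ by adding finitely many linear constraints and constraints on $\mathbf L^3$.*

*(ii) Let (1) be essentially strictly feasible and let $\mathrm{VI}(F,\mathcal X)$ have a solution $x_*$. Then for every $\epsilon\ge0$ the conic system*
$$(t,g,x)\in\mathcal T,\quad A^T\lambda+g=0,\quad B^T\lambda=0,\quad t+b^T\lambda\le\epsilon,\quad\lambda\in\mathbf K^*\tag{4}$$
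*is feasible, and each of its solutions satisfies*
$$x\in\mathcal X,\qquad \epsilon_{\rm VI}(x)\le\epsilon,\qquad\Omega(x-x_*)\le\epsilon.$$

*If $F_0$ has only an almost representation, the same holds with an almost representation $\mathcal T$ and $\epsilon>0$.*

A solution $x_*$ exists when $\mathcal X$ is compact, and also when $\mathcal X$ is closed and $F$ is strongly monotone. Proposition 4.1 of [12] is the case of $I=0$ and compact $\mathcal X$. The set $\mathcal T$ does not depend on $\epsilon$.

**Corollary 3.1.** *Let all cones in $\mathcal K$ be semialgebraic (e.g., products of Lorentz or semidefinite cones). Let $\mathcal X$ be closed and $\mathcal K$-representable, with nonempty interior. For a strongly monotone Lipschitz field $F$ on $\mathcal X$, the following are equivalent:*

*(a) $F$ is semialgebraic;*

*(b) $(F,\mathcal X)$ has a $\mathcal K$-representation;*

*(c) $(F,\mathcal X)$ has an almost $\mathcal K$-representation.*

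### 3.2 Quadratic forms positive on secants

Call a function on a product $U\times V$ a *conic kernel* if it is a finite sum
$$\sum_j\langle a_j(x),b_j(y)\rangle^2,\qquad a_j:U\to\mathbb R^2,\quad b_j:V\to\mathbb R^2 .$$

**Proposition 3.1.** *Let $\Gamma\subset\mathbb R^N$ be semialgebraic. Let $Q$ be a quadratic form such that, for some $\kappa>0$, we have $Q(x-y)\ge\kappa|x-y|^2$ for all $x,y\in\Gamma$. Then $Q(x-y)$ is a conic kernel on $\Gamma\times\Gamma$.*

The form $Q$ may be indefinite, and $\Gamma$ may be singular and unbounded. The proof is in the Appendix.

**Proof of Theorem 3.1.**

**1°.** Let $G:D\to\mathbb R^m$ be admissible, with modulus $\mu$ and Lipschitz constant $L$, and let $0\le\nu<\mu$. The form $Q(x,g)=\langle g,x\rangle-\nu|x|^2$ satisfies the premise of Proposition 3.1 on the graph of $G$, with $\kappa=(\mu-\nu)/(1+L^2)$. Hence
$$\varphi_G(x,y)=\nu|x-y|^2+\sum_j\langle a_j(x),b_j(y)\rangle^2\qquad\forall x,y\in D.$$
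Let $\mathcal E$ be the affine hull of the points
$$\big(\langle G(x),x\rangle,\ G(x),\ x,\ |x|^2,\ \{a_j(x)a_j(x)^T\}_j\big),\qquad x\in D.$$
For fixed $y\in D$, the equation
$$t-\langle g,y\rangle-\langle G(y),x-y\rangle=\nu\big(s-2\langle x,y\rangle+|y|^2\big)+\sum_jb_j(y)^TM_jb_j(y)$$
is affine in $(t,g,x,s,\{M_j\})$. It holds at these points, and hence on $\mathcal E$. Put
$$\mathcal T_G=\{(t,g,x):\exists s\ge|x|^2,\ M_j\in\mathbf S^2_+:\ (t,g,x,s,\{M_j\})\in\mathcal E\}.$$
This set is described by linear and $\mathbf L^3$ constraints and contains all triples $(\langle G(x),x\rangle,G(x),x)$. Its points satisfy
$$t-\langle g,y\rangle\ge\langle G(y),x-y\rangle+\nu|x-y|^2\qquad\forall y\in D.\tag{5}$$

**2°.** Let $\mathcal T_0$ represent $F_0$, and build $\mathcal T_{F_i}$ with $\nu=\nu_i$. As in the calculus of [12], let $\mathcal T$ consist of all $(t,g,x)$ with $x\in\mathcal X$ for which there exist $(t_0,g_0,x)\in\mathcal T_0$ and $(t_i,g_i,B_ix+d_i)\in\mathcal T_{F_i}$ with
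$$g=g_0+\sum_iB_i^Tg_i,\qquad t\ge t_0+\sum_i(t_i-\langle g_i,d_i\rangle).$$
This set contains the required triples. Adding (2) for $F_0$ to the inequalities (5) at the points $B_iy+d_i$ gives (3).

**3°.** Put $g=F(x_*)$ and $t=\langle g,x_*\rangle$. Then $\max_{y\in\mathcal X}\langle-g,y\rangle=-t$. Conic duality supplies $\lambda\in\mathbf K^*$ with $A^T\lambda=-g$, $B^T\lambda=0$ and $b^T\lambda=-t$. Thus $(t+\epsilon,g,x_*,\lambda)$ solves (4). For $\epsilon>0$, this remains true for almost representations.

Conversely, a solution of (4) satisfies $t-\langle g,y\rangle\le t+b^T\lambda\le\epsilon$ for all $y\in\mathcal X$. By (3),
$$\langle F(y),x-y\rangle+\Omega(x-y)\le\epsilon\qquad\forall y\in\mathcal X.$$
This bounds $\epsilon_{\rm VI}(x)$. Taking $y=x_*$ bounds $\Omega(x-x_*)$. ∎

**Proof of Corollary 3.1.** Theorem 3.1 gives (a)⇒(b), and (b)⇒(c) is trivial. Let $\mathcal T$ be an almost representation and let $x\in\operatorname{int}\mathcal X$. The inclusion $(\langle g,x\rangle,g,x)\in\operatorname{cl}\mathcal T$ holds for $g=F(x)$. Conversely, it implies $\langle g-F(y),x-y\rangle\ge0$ on $\mathcal X$, and letting $y\to x$ from all directions gives $g=F(x)$. Hence the graph of $F$ over $\operatorname{int}\mathcal X$ is semialgebraic. So is its closure, which is the graph of $F$. ∎

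### 3.3 Illustrations

**A.** Let $\Pi_C$ be the projection onto a closed convex semialgebraic set $C$. For every $\mu>0$, the field $\mu x+\Pi_C(x)$ is representable by Lorentz cones on the entire space. This covers $C=\mathbf S^3_+$, which has no second-order representation [6], and the cone of $5\times5$ copositive matrices, which has no semidefinite one [3]. More generally, $\Pi_C$ can be replaced by the Yosida approximation of any semialgebraic maximal monotone operator.

**B.** Let $\psi(u,v)$ be semialgebraic and strongly convex-strongly concave, with Lipschitz gradient. The field $[\nabla_u\psi;-\nabla_v\psi]$ is admissible. Thus (4) with $\epsilon=0$ yields the saddle point of $\psi$, although no conic representation of $\psi$ is assumed.

**C.** A strongly monotone rational field without poles on a compact semialgebraic domain is admissible. So is $x-\Phi(x)$ for every semialgebraic contraction $\Phi$.

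## 4 Monotone fields which are not well-structured

In this section $\mathcal K$ consists of the products of semidefinite cones.

**Proposition 4.1.** *Each of the following classes contains a field which has no almost $\mathcal K$-representation:*

*(a) strongly monotone $\alpha$-Hölder semialgebraic fields on a ball, for any given rational $\alpha\in(0,1)$;*

*(b) strictly monotone Lipschitz semialgebraic fields on a ball;*

*(c) rational fields on a box which are pole-free and monotone on an open half-space containing the box.*

### 4.1 Factorizations

Let $\mathcal X$ be $\mathcal K$-representable. A *factorization of size $k$* is an identity $\varphi_F(x,y)=\operatorname{Tr}(P(x)S(y))$ with $P,S:\mathcal X\to\mathbf S^k_+$. We need three standard observations (cf. [9, 4]).

**4.1.A.** *A factorization yields a representation.* Repeat step 1° above with $\nu=0$ and with $P(x)$ in place of the matrices $a_j(x)a_j(x)^T$. Then impose $x\in\mathcal X$ and allow $t$ to increase.

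**4.1.B.** *An almost representation $\mathcal T$ of a semialgebraic field yields a factorization with semialgebraic $P$.* Indeed, $\operatorname{cl}\mathcal T$ is semidefinite representable [8], so it is a representation. After restriction to the affine hull and the minimal face, it is an affine image of $\{u:\mathcal M(u)\in\mathbf S^k_+\}$, where the inequality is strictly feasible. By duality, the slack in (2) equals $\operatorname{Tr}(\mathcal M(u)S_y)+\beta_y$ with $S_y\in\mathbf S^k_+$ and $\beta_y\ge0$. Choose a semialgebraic preimage $u(x)$ of $(\langle F(x),x\rangle,F(x),x)$, and set $P(x)=\operatorname{Diag}(\mathcal M(u(x)),1)$ and $S(y)=\operatorname{Diag}(S_y,\beta_y)$.

**4.1.C.** *A pointwise limit of kernels which are bounded by $M$ and have factorizations of size $k$ also has such a factorization.* Take a factorization of minimal size of one of the kernels. Each of the families $P(x)$ and $S(y)$ then has a positive definite convex combination, so both are bounded. Apply a congruence making $I$ a maximizer of the determinant on $\operatorname{cl}\operatorname{conv}P(\mathcal X)$. Then $\operatorname{Tr}S(y)\le M$. Also $\det\frac12(I+P(x))\le1$, so $\|P(x)\|\le2^k$. With these uniform bounds, the claim follows from Tychonoff's theorem.

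### 4.2 Proof of Proposition 4.1

**1°.** Let $C$ be the $5\times5$ copositive cone and let $\mathcal X$ be the unit ball of $\mathbf S^5$. For rational $0<\alpha\le1\le\beta$ with $\alpha<\beta$, put
$$G=\tfrac1{1+\alpha}\nabla\operatorname{dist}(\cdot,C)^{1+\alpha},\qquad F(x)=G(x)+|x|^{\beta-1}x .$$
The field $F$ is in class (a) when $\beta=1$, and in class (b) when $\alpha=1$. Suppose it has an almost representation. As $\lambda\downarrow0$, the kernels $\lambda^{-1-\alpha}\varphi_F(\lambda x,\lambda y)$ converge boundedly to $\varphi_G$. By 4.1.A–C, $(G,\mathcal X)$ has a representation $\mathcal T$.

The set $\{x:(0,0,x)\in\mathcal T\}$ contains $C\cap\mathcal X$. It contains no other point, by (2) with $y=\frac12(x+\Pi_Cx)$. So $C\cap\mathcal X$ and its conic hull $C$ are semidefinite representable, contrary to [3].

**2°.** For (c), take a convex quartic form $f$ on $\mathbb R^m$ which is not a sum of squares. Such forms exist by Blekherman [1], and Saunderson [16] gives one with $m=272$.

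For a quartic form $h$, let $h[\cdot,\cdot]$ be the bilinear form on $\mathbf S^m$ for which $6h[aa^T,bb^T]$ is the part of $h(a-b)$ of bidegree $(2,2)$. For $p=c|\cdot|^4$ we have $3p[W,W]=c((\operatorname{Tr}W)^2+2\operatorname{Tr}W^2)$. So we can fix $c>0$ such that
$$q(W,Y)=3p[W,W]+6f[W,Y]+3p[Y,Y]\ge0\qquad\forall W,Y.$$
For $z=(a,A,v,V,\tau)\in\mathbb R^m\times\mathbf S^m\times\mathbb R^m\times\mathbf S^m\times(0,\infty)$, put
$$b=v/\tau,\qquad W=A-aa^T,\qquad Y=V-\tau bb^T.$$
With $D(u,w)=f(u)-f(w)-\langle\nabla f(w),u-w\rangle\ge0$, define
$$\begin{aligned}\varphi(z,z')={}&q(W-W',Y-Y')+p(a-a')+\tau\tau'p(b-b')\\&+\tau'D(b'-a,b-a)+\tau D(b-a',b'-a').\end{aligned}$$
This kernel is symmetric and nonnegative, and it vanishes on the diagonal. Modulo terms affine in $z$ or affine in $z'$, its last four summands add up to
$$6p[aa^T,a'a'^T]+6\tau\tau'p[bb^T,b'b'^T]+6\tau'f[aa^T,b'b'^T]+6\tau f[a'a'^T,bb^T],$$
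while the first summand is the negative of this expression. By symmetry, $\varphi(z,z')=k(z,z')+k(z',z)$ with $k$ affine in its second argument. Since $k(z,z)=0$, we have $k(z,z')=\langle F(z),z-z'\rangle$, where $F$ is rational with powers of $\tau$ as denominators. Thus $\varphi=\varphi_F$, and $F$ is monotone on $\{\tau>0\}$.

**3°.** For $z_\tau(a)=(a,aa^T,\tau a,\tau aa^T,\tau)$ we get
$$\varphi_F(z_\tau(a),z_{1/\tau}(a'))=h(a-a'),\qquad h=2p+(\tau+\tau^{-1})f.$$
The cone of sums of squares is closed, so we can fix a large $\tau$ for which $h$ is not a sum of squares. Let $\mathcal X$ be a box in the half-space containing $z_\tau(a)$ and $z_{1/\tau}(a)$ for all $|a|\le1$.

We finish with the Taylor expansion argument of [18, 7]. Given an almost representation, 4.1.B yields
$$h(a-a')=\|P(z_\tau(a))^{1/2}S(z_{1/\tau}(a'))^{1/2}\|_{\rm Fro}^2.$$
Fix $a'$ near which the semialgebraic map $a\mapsto P(z_\tau(a))^{1/2}$ is analytic. Comparing lowest-order terms at $a=a'$ shows that $h$ is a sum of squares, a contradiction. ∎

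**Remark 4.1.** For the field in (c), $F+\mu\,\mathrm{Id}$ is representable for every $\mu>0$, by Theorem 3.1. By 4.1.A–C, the required size tends to infinity as $\mu\downarrow0$. So no size bound in terms of dimension and degree alone is possible.

## Appendix A. Proof of Proposition 3.1

### A.1 Semialgebraic tools

Sets and functions below are semialgebraic. Call $Z\subset\mathbb R^d$ *thin* if it is nonempty, closed and of dimension $<d$. We use cell decomposition [2] and the following known facts.

**(F1)** *Every thin set is covered by finitely many graphs $x_j=\theta(x_1,\dots,x_{j-1},x_{j+1},\dots,x_d)$ of Lipschitz functions $\theta:\mathbb R^{d-1}\to\mathbb R$, with $j$ depending on the graph.* To see this, split the set into graphs of $C^1$ maps with bounded differentials over open subsets of coordinate subspaces. By [13, 15], the bases split, up to sets of smaller dimension, into open pieces whose inner and Euclidean metrics are equivalent. On these pieces the maps are Lipschitz, and a component extends by McShane's formula. The remainder is handled by induction on dimension.

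**(F2)** *For $f:\mathbb R^d\to\mathbb R$ with $d\ge1$, there are a thin set $Z$ and a constant $C$ such that, off $Z$, the function is $C^1$ and $|\nabla f|\le C|f|/\operatorname{dist}(\cdot,Z)$* [10, Corollary 2.2.2 and (2.3)].

**(F3)** *Nash (i.e., analytic semialgebraic) germs at $0\in\mathbb R^m$ form a Noetherian henselian local ring. Each Nash germ vanishing at $0$ is a component of the solution $h(e)$, $h(0)=0$, of a polynomial system $h=P(e,h)$ with $P(0,0)=0$ and $\partial_hP(0,0)=0$* [2, Chapter 8]. The second statement is the local Artin–Mazur description.

Let $p$ be an ultrafilter of semialgebraic subsets of $\mathbb R^d$. Functions modulo equality on a member of $p$ form a real closed field $R$, algebraic over $\mathbb R(x_1,\dots,x_d)$ [2, Chapter 7]. In $R$, write $a=O(b)$ if $|a|\le C|b|$ for some real $C$, and $a=o(b)$ if this holds for every real $C>0$. Write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

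The bounded elements form a henselian valuation ring $\mathcal O$. Each of them is a real number, its *limit*, plus an *infinitesimal*, i.e., an element that is $o(1)$. For a set $E$ of infinitesimals, let $\mathcal N(E)$ be the ring of all $H(e_1,\dots,e_m)$ with $H$ a real Nash germ and $e_i\in E$. By (F3), it is a henselian local ring.

**(F4)** *Let $\mathbb R\subset K_1\subset R$ be a subfield with divisible value group, over which $R$ is algebraic. If $\mathcal N(E)\supset\mathcal O\cap K_1$, then $\mathcal N(E)=\mathcal O$.* Indeed, the henselization of $K_1$ has divisible value group and residue field $\mathbb R$. It is therefore real closed [5, Theorem 4.3.7], and equals $R$. Now apply the universal property of henselization.

Call $p$ *full* if it contains no thin set. In this case each member of $p$ contains an open cell belonging to $p$, and partial derivatives are well defined on $R$.

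### A.2 Calculus of conic kernels

Given ultrafilters $p,q$, write $\theta\preceq\theta'$ if $\theta'-\theta$ is a conic kernel on some $U\times V$ with $U\in p$, $V\in q$. This implies $\theta\le\theta'$ there. Conic kernels are closed under addition and under multiplication by $\alpha(x)\beta(y)$ with $\alpha,\beta\ge0$.

Call kernels of the form $f(x)+g(y)$ *additive*. A positive semidefinite quadratic form in additive kernels is conic.

Let $\theta_1,\dots,\theta_J$ be additive kernels multiplied by a common factor $m(x)$. If $\gamma=\alpha(x)\beta(y)$ with $|\alpha|,|\beta|\le1$, then
$$2\gamma\theta_i\theta_j\preceq\theta_i^2+\theta_j^2.\tag{6}$$
Indeed, the difference is $\frac{1+\gamma}2(\theta_i-\theta_j)^2+\frac{1-\gamma}2(\theta_i+\theta_j)^2$, and
$$2(1\pm\gamma)=(1+\alpha)(1\pm\beta)+(1-\alpha)(1\mp\beta).$$
Expanding the square and using (6), we obtain
$$\Big(\sum_j\alpha_j(x)\beta_j(y)\theta_j\Big)^2\preceq J\sum_j(\sup|\alpha_j|\,\sup|\beta_j|)^2\,\theta_j^2.\tag{7}$$

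Until the end of Section A.3, let $q=p$ and write $\Delta a=a(x)-a(y)$. Call a kernel *negligible* if it is $\preceq\varepsilon|x-y|^2$ for every $\varepsilon>0$. For $0<m\in R$, define
$$\mathcal L=\{a\in R:\exists C:\ (\Delta a)^2\preceq C|x-y|^2\},$$
$$\mathcal A_m=\{c\in\mathcal O:\exists C:\ m(x)^2(\Delta c)^2\preceq C|x-y|^2\}.$$
These are real vector spaces containing the constants. Moreover, $\mathcal A_m\subset\mathcal A_{m'}$ when $m'=O(m)$.

**Lemma A.1.**

*(a) If $E\subset\mathcal A_m$ consists of infinitesimals, then $\mathcal N(E)\subset\mathcal A_m$. In particular, $\mathcal A_m$ is a ring.*

*(b) If $c_1,c_2\in\mathcal A_m$, $c_2>0$ and $c=c_1/c_2\in\mathcal O$, then $c\in\mathcal A_{mc_2}$.*

*(c) If $c>0$ and $c^k\in\mathcal A_m$ for an integer $k\geq1$, then $c\in\mathcal A_{mc^{k-1}}$.*

*(d) If $m,mc\in\mathcal L$ and $c\in\mathcal O$, then $c\in\mathcal A_m$.*

*(e) If $m\in\mathcal L$, $c=o(1)$ and $m(x)^2(\Delta c)^2$ is negligible, then $(\Delta(mc))^2$ is negligible.*

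**Proof.** (a) Take the system $h=P(e,h)$ of (F3). It expresses $\Delta h$ as a linear combination of the entries of $\Delta e$ and $\Delta h$. The coefficients are polynomials in the values of $e,h$ at $x$ and at $y$, and those multiplying $\Delta h$ have no constant term. By (7),
$$m(x)^2|\Delta h|^2\preceq Cm(x)^2|\Delta e|^2+\tfrac12m(x)^2|\Delta h|^2.$$
Move the last term to the left.

(b) Apply (7) to $c_2(x)\Delta c=\Delta c_1-c(y)\Delta c_2$, multiplied by $m(x)$.

(c) We have $\Delta(c^k)=P_k\Delta c$, where $P_k=\sum_{i=0}^{k-1}c(x)^ic(y)^{k-1-i}$. The difference $P_k^2-c(x)^{2k-2}$ is a sum of nonnegative products $\alpha(x)\beta(y)$.

(d) Apply (7) to $m(x)\Delta c=\Delta(mc)-c(y)\Delta m$.

(e) Square the last identity and use (6) on a set where $|c|\le\varepsilon$. This gives
$$(1-\varepsilon)(\Delta(mc))^2\preceq m(x)^2(\Delta c)^2+\varepsilon(\Delta m)^2.\qquad∎$$

### A.3 Functions with small gradient

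The next statement is a mean value inequality for the relation $\preceq$. Its proof uses the classical division of valued field extensions into those which enlarge the value group and those which are immediate.

**Lemma A.2.** *If $p$ is full, $a\in R$ and $\nabla a=o(1)$, then $(\Delta a)^2$ is negligible.*

**Proof.** We use induction on $d$. The case $d=0$ is trivial.

**1°. Choice of the last coordinate.** Write $x=(\tilde x,z)$ with $z=x_d$. After renumbering the coordinates, we may assume that
$$\text{for every thin }Z\text{ there is a Lipschitz }\theta\text{ with }z-\theta(\tilde x)=O(\operatorname{dist}(x,Z)).\tag{8}$$
Otherwise, for each coordinate $j$ there is a thin set $Z_j$ violating the corresponding statement. Cover $\bigcup_jZ_j$ as in (F1). On a member of $p$, the same graph $x_j=\theta$ is nearest to $x$. Then $x_j-\theta=O(\operatorname{dist}(x,Z_j))$, a contradiction.

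Let $K\subset R$ be the real closed subfield of functions of $\tilde x$, and put
$$\Theta=\{\theta\in K:\nabla\theta=O(1)\},\qquad\mathcal S=\{|z-\theta|:\theta\in\Theta\}.$$
Subtracting a linear function and using the inductive hypothesis, we get $\Theta\subset\mathcal L$. Hence $\mathcal S\subset\mathcal L$. Elements of $\mathcal S$ are nonzero, since $p$ is full.

Applying (8) to closures of graphs and to cylinders gives:

(P1) for each $\alpha\in K$, some $s\in\mathcal S$ is $O(z-\alpha)$;

(P2) for each thin $\tilde Z\subset\mathbb R^{d-1}$, some $s\in\mathcal S$ is $O(\operatorname{dist}(\tilde x,\tilde Z))$.

We also have:

(P3) each $e\in\mathcal O\cap K$ lies in $\mathcal A_s$ for some $s\in\mathcal S$.

For $d=1$, (P3) is trivial. For $d\ge2$, let $w$ be the distance from $\tilde x$ to the set given by (F2) for $e$. Then $w,we\in\Theta$, so $e\in\mathcal A_w$ by Lemma A.1(d). Now use (P2).

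**2°. Reduction.** It suffices to find a decomposition
$$a=a_0+sc,\qquad a_0\in K,\quad s\in\mathcal S,\quad c\in\mathcal O,\quad s(x)^2(\Delta c)^2\text{ negligible}.\tag{9}$$
Indeed, write $c=\lambda+c_1$ with $\lambda$ real and $c_1=o(1)$. By Lemma A.1(e), $(\Delta(sc_1))^2$ is negligible. The resulting pointwise inequalities give $\nabla(sc_1)=o(1)$. Thus $\nabla(a_0+\lambda s)=o(1)$. Its $z$-component is $\pm\lambda$, so $\lambda=0$. The inductive hypothesis now applies to $a_0$, and the claim follows.

**3°. First case: for some $\alpha\in K$, no element of $K$ is $\asymp z-\alpha$.**

Then $z-\alpha=O(z-\theta)$ for all $\theta\in K$, since otherwise $z-\alpha\asymp\theta-\alpha$. By (P1), there is $s=|z-\theta|\in\mathcal S$ with $s\asymp z-\alpha$. This single $s$ serves in (P2) and (P3). We claim that $\mathcal A_s=\mathcal O$.

Let $K_1$ be generated over $K$ by the rational powers of $s$. Nonzero monomials $\kappa s^r$, with $\kappa\in K$ and $r\in\mathbb Q$, have distinct valuations when their exponents differ. Hence $K_1$ has divisible value group. Divide the numerator and the denominator of a bounded element of $K_1$ by the dominant monomial of the denominator. This shows that the element lies in $\mathcal N(E)$, where $E$ is the set of infinitesimal monomials.

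By (F4) and Lemma A.1(a), it remains to prove $E\subset\mathcal A_s$. For $r=0$ this is (P3). Every other element of $E$ is, up to sign, a positive integer power of an infinitesimal
$$c=(s/\beta)^{\pm1/k},\qquad0<\beta\in K,\quad k\in\mathbb N.$$

*Let $d\ge2$.* Let $w\in\Theta$ be the distance from $\tilde x$ to the set given by (F2) for $\beta$, so that $s=O(w)$. Put
$$b=(s/w)^{1/k},\qquad e=\min(\beta/w,\ w/\beta)^{1/k}.$$
Lemma A.1(d) gives $b^k\in\mathcal A_w$, and then part (c) gives $b\in\mathcal A_{s/b}$. Since $\nabla e=O(1/w)$, we have $we\in\Theta$. Hence $e\in\mathcal A_w\subset\mathcal A_{s/b}$.

If $\beta\ge w$, then $c=be\in\mathcal A_{s/b}\subset\mathcal A_s$. If $\beta<w$, then $c$ is $b/e$ or $e/b$. In both cases its denominator is at least $b$, so $c\in\mathcal A_s$ by Lemma A.1(b).

*Let $d=1$.* Here $K=\mathbb R$, and we may take $\beta=1$. If $s=o(1)$, then $c^k=s\in\mathcal A_1$, so $c\in\mathcal A_{c^{k-1}}\subset\mathcal A_s$. Otherwise $s$ is unbounded, and $sc=u^{k-1}$ with $u=s^{1/k}\ge1$. The sums $P_k$ from the proof of Lemma A.1(c), formed with $u$, satisfy
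$$P_k-P_{k-1}=(u(x)-1)P_{k-1}+u(y)^{k-1}.$$
Hence $(\Delta(sc))^2\preceq(\Delta s)^2$, and Lemma A.1(d) gives $c\in\mathcal A_s$. The claim is proved.

To obtain (9), assume $z>\theta$; the other sign is symmetric. Choose an open cell in $p$ on which $z>\theta$ and $|\partial_za|\le1$. Let $a_0(\tilde x)$ be the limit of $a$ at the lower end of the fiber. Then $c=(a-a_0)/s$ is bounded. Write $c=\lambda\pm b^2$ with $\lambda$ real and $b=o(1)$. We have $b\in\mathcal A_s$ and $\Delta c=\pm(b(x)+b(y))\Delta b$. So (7) yields (9).

**4°. Second case: each $z-\alpha$, $\alpha\in K$, is $\asymp$ some element $\kappa$ of $K$.**

Subtracting a suitable real multiple of $\kappa$ and using (P1), we see that
$$\text{for every }\alpha\in K\text{ there is }\theta\in\Theta\text{ with }z-\theta=o(z-\alpha).\tag{10}$$
Call $(\theta,\delta)\in\Theta^2$ a *chart* if $\delta>0$ and $\xi=(z-\theta)/\delta$ is infinitesimal. For any finitely many $\alpha\in K$, there is a chart with $\delta=o(z-\alpha)$ for all of them. Indeed, use (10) to choose $\theta_0$ with $z-\theta_0=o(z-\alpha)$, and then $\theta$ with $z-\theta=o(z-\theta_0)$. Set $\delta=|\theta-\theta_0|$.

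Attach to a chart the ring $\mathcal N(E)$, where $E$ consists of $\xi$ and the infinitesimals of $K$. These rings grow as $\delta$ decreases, because for two charts
$$\xi=(\theta'-\theta)/\delta+(\delta'/\delta)\xi'.\tag{11}$$
If $\delta=o(z-\alpha)$, then each of $z-\alpha$ and $(z-\alpha)^2+\gamma^2$, $\gamma\in K$, has the form $\kappa(1+e_1\xi+e_2\xi^2)$, with $\kappa\in K$ and infinitesimal $e_1,e_2\in K$. Every polynomial over $K$ is a constant times a product of such factors. Hence $K(z)$ has the same value group as $K$, and each of its bounded elements lies in the ring of some chart. By (F4), the union of these rings is $\mathcal O$.

Being algebraic over $K(z)$, the element $a$ is bounded by an element of $K$. Therefore, in some chart,
$$a=\kappa H(e,\xi),$$
where $\kappa\in K$, $H$ is a real Nash germ, and $e$ is a tuple of infinitesimals of $K$.

**5°. We may take $\kappa=\delta$ after subtracting an element of $K$.** The last identity and the bound $|\partial_za|\le1$ hold on an open cell in $p$, with fibers $\alpha(\tilde x)<z<\beta(\tilde x)$. Substituting (11), we may assume that $\delta$ is $o(z-\alpha)$ and $o(\beta-z)$. Then, for every small real $\tau$, we have $\alpha<\theta+\delta\tau<\beta$, and so
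$$|(\kappa/\delta)\,\partial_\xi H(e,\tau)|\le1.$$
Let $\mathcal I$ be the ideal of Nash germs in the first group of variables generated by the germs $\partial_\xi H(\cdot,\tau)$ for these $\tau$. Then $(\kappa/\delta)f(e)\in\mathcal O\cap K$ for every $f\in\mathcal I$.

Let $\mathfrak m$ be the maximal ideal. For each $k$, the smooth curve $\tau\mapsto\partial_\xi H(\cdot,\tau)$ vanishes in the finite-dimensional quotient by $\mathcal I+\mathfrak m^k$. Differentiating at $\tau=0$, we find that the coefficient of $\xi^j$ in $H$ lies in $\mathcal I+\mathfrak m^k$ for every $j\ge1$. So $H-H(\cdot,0)$ belongs to the ideal generated by $\mathcal I$, modulo every power of the maximal ideal in all the variables. By Krull's intersection theorem,
$$H-H(\cdot,0)=\sum_if_iG_i,$$
with finitely many $f_i\in\mathcal I$ and Nash germs $G_i$. Append to $e$ the infinitesimal parts of the elements $(\kappa/\delta)f_i(e)$. We obtain
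$$a=a_1+\delta\,G(e,\xi),\qquad a_1\in K,$$
with a Nash germ $G$.

**6°.** By (P3), choose $s_0\in\mathcal S$ such that $s_0\le|z-\theta|$ and all entries of $e$ lie in $\mathcal A_{s_0}$. By (10), choose $\theta'\in\Theta$ with $s=|z-\theta'|=o(s_0)$. The element $\xi_1=(\theta'-\theta)/\delta\in K$ is infinitesimal, and Lemma A.1(d) gives $\xi,\xi_1\in\mathcal A_\delta\subset\mathcal A_{s_0}$.

Put $a_0=a_1+\delta G(e,\xi_1)\in K$. Then $a=a_0+sc$, where
$$c=\pm\frac{G(e,\xi)-G(e,\xi_1)}{\xi-\xi_1}.$$
A divided difference of a Nash germ is a Nash germ, so $c\in\mathcal A_{s_0}$ by Lemma A.1(a). As $s=o(s_0)$, this gives (9). ∎

### A.4 Completing the proof

It suffices to prove $Q(x-y)\succeq0$ for every pair of ultrafilters $p,q$ containing $\Gamma$. Indeed, the space of such pairs is compact. So finitely many rectangles, on each of which the kernel is conic, then cover $\Gamma\times\Gamma$. Refine them to disjoint rectangles, extend the factors by zero, and add.

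Fix $p,q$. Inequalities between functions of $(x,y)$ are understood to hold on some $U\times V$ with $U\in p$, $V\in q$.

**1°. A common base.** Choose the least $k$ for which there are a coordinate projection $\pi:\mathbb R^N\to\mathbb R^k$ and a Lipschitz map $\sigma:\mathbb R^k\to\mathbb R^N$ such that
$$\rho(x):=|x-\sigma(\pi x)|\le C|x-y|.$$
The value $k=N$ qualifies. As $\rho$ is Lipschitz, we also have $\rho(y)\le C'|x-y|$. Put $\xi=\pi x$ and $\eta=\pi y$.

No thin set $Z\subset\mathbb R^k$ satisfies $\operatorname{dist}(\xi,Z)\le C|x-y|$. Otherwise, one of the Lipschitz graphs covering $Z$ would satisfy the same bound. Composing $\sigma$ with the parametrization of this graph would reduce $k$. Since $|\xi-\eta|\le|x-y|$, the same is true for $\eta$. There are three consequences.

* The images $\pi p$ and $\pi q$ are the same ultrafilter $r$. Otherwise the segment $[\xi,\eta]$ would meet the boundary of a set separating them.
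* The ultrafilter $r$ is full.
* For every thin $Z$, we have $\rho(x)=o(\operatorname{dist}(\xi,Z))$ and $\rho(y)=o(\operatorname{dist}(\eta,Z))$.

**2°. Linearization.** Put
$$\omega=(\rho(x),\rho(y),\xi-\eta),$$
so that $|\omega|\le C|x-y|$. For vectors of additive kernels, write $v\approx v'$ if $|v-v'|^2\preceq\varepsilon|\omega|^2$ for every $\varepsilon>0$. For a linear map $M$ and a quadratic form $P$,
$$v\approx M\omega\quad\Longrightarrow\quad\pm\big(P(v)-P(M\omega)\big)\preceq\varepsilon|\omega|^2\quad\forall\varepsilon>0.\tag{12}$$
This holds because, for large $C_\varepsilon$, the expression $\varepsilon|\omega|^2+C_\varepsilon|v-M\omega|^2\pm(P(v)-P(M\omega))$ is a positive semidefinite form in $(\omega,v)$.

Let $e,e'$ be the limits of $(x-\sigma(\pi x))/\rho(x)$ along $p$ and along $q$, taken to be zero if $\rho$ vanishes. Let $J$ be the limit of the Jacobian of $\sigma$ along $r$. Lemma A.2, applied to the components of $\sigma(\xi)-J\xi$, gives
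$$x-y\approx M\omega:=\rho(x)e-\rho(y)e'+J(\xi-\eta).$$
By (12) and the premise on $Q$, there is $\kappa'>0$ such that
$$P(\omega):=Q(M\omega)-\kappa'|\omega|^2\ge0$$
on some $U\times V$. By (12) again, it remains to show that
$$P(\omega)+\varepsilon|\omega|^2\succeq0\qquad\forall\varepsilon>0.\tag{13}$$

**3°. The first two coordinates of $\omega$.** Apply cell decomposition to the images of $U$ and $V$ under $(\pi,\rho)$. We obtain an open set $W\in r$ and closed intervals
$$I(\xi)=[f(\xi),f^+(\xi)],\qquad I'(\eta)=[g(\eta),g^+(\eta)]$$
in $\mathbb R_+$, possibly degenerate or unbounded. They satisfy $\rho(x)\in I(\xi)$ along $p$, $\rho(y)\in I'(\eta)$ along $q$, and
$$P(\alpha,\beta,\xi-\eta)\ge0\qquad\forall\xi,\eta\in W,\ \alpha\in I(\xi),\ \beta\in I'(\eta).\tag{14}$$
Shrinking $W$, we may assume that each endpoint function is positive and finite, identically zero, or identically $+\infty$. Exchanging the roles of $x$ and $y$ if needed, we may also assume $f\le g$.

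Let $Z\supset\partial W$ be a thin set for which (F2) holds for all finite endpoints, and put $\delta=\operatorname{dist}(\cdot,Z)$. If $k=0$, put $\delta=\infty$. By 1°, $g=o(\delta)$. Hence $\nabla g=o(1)$, and Lemma A.2 gives $g(\xi)\approx g(\eta)$.

Call $x$ *free* if $\rho(x)>0$ and $g(\xi)=o(\rho(x))$. Otherwise $\rho(x)=O(g(\xi))$. Use the same term for $y$. We now define $v_1,v_2\in\mathbb R^2$ such that
$$(\rho(x),\rho(y))\approx\rho(x)v_1+\rho(y)v_2.\tag{15}$$

*Case A: $g=0$, or at least one of $x,y$ is free.* Then $g(\xi)\approx g(\eta)\approx0$, so $\rho\approx0$ for each non-free variable. Take $v_1=(1,0)$ if $x$ is free, and $v_1=0$ otherwise. Take $v_2=(0,1)$ if $y$ is free, and $v_2=0$ otherwise.

*Case B: $g>0$ and neither variable is free.* The limits $\lambda=\lim\rho(x)/g(\xi)$ and $\lambda'=\lim\rho(y)/g(\eta)\ge1$ are finite. Both $g(\eta)^2$ and $g(\xi)^2$ are $\preceq C|\omega|^2$. Therefore
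$$\rho(x)\approx\lambda g(\xi)\approx\lambda g(\eta)\approx(\lambda/\lambda')\rho(y).$$
Take $v_1=0$ and $v_2=(\lambda/\lambda',1)$.

**4°.** We claim that
$$P(av_1+bv_2,\tau)\ge0\qquad\forall a,b\ge0,\ \tau\in\mathbb R^k.\tag{16}$$
By continuity, assume $a,b>0$. Choose a sequence $\xi_j\in W\setminus Z$ along which the ratios of $\delta$ and the endpoints, where defined, tend to their limits along $r$.

Suppose that $t_j>0$ and $t_j/\delta(\xi_j)\to0$, and put $\eta_j=\xi_j-t_j\tau$. Then $\eta_j\in W$ for large $j$. Integrating (F2) along $[\xi_j,\eta_j]$ gives $h(\eta_j)/h(\xi_j)\to1$ for every positive finite endpoint $h$.

In Case A, $g$ is $o(\delta)$, and it is also $o(h)$ for the upper endpoint $h>0$ of each free variable. So we can choose $t_j$ such that $g(\xi_j)/t_j$, $t_j/\delta(\xi_j)$ and all these ratios $t_j/h(\xi_j)$ tend to zero. Put $\alpha_j=at_j$ if $x$ is free, and $\alpha_j=f(\xi_j)$ otherwise. Put $\beta_j=bt_j$ if $y$ is free, and $\beta_j=g(\eta_j)$ otherwise.

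In Case B, take $t_j=\lambda'g(\xi_j)/b$. Let $\alpha_j$ be the point of $I(\xi_j)$ nearest to $\lambda g(\xi_j)$, and let $\beta_j$ be the point of $I'(\eta_j)$ nearest to $\lambda'g(\eta_j)$. Note that $\lim f/g\le\lambda\le\lim f^+/g$ and $1\le\lambda'\le\lim g^+/g$.

In both cases, $\alpha_j\in I(\xi_j)$ and $\beta_j\in I'(\eta_j)$ for large $j$, and
$$t_j^{-1}(\alpha_j,\beta_j,\xi_j-\eta_j)\to(av_1+bv_2,\tau).$$
Thus (14) implies (16).

**5°.** By (16), the form $P(av_1+bv_2,\tau)+\varepsilon|\tau|^2$ has a positive definite $\tau$-block. Completing squares writes it as a sum of squares of linear forms plus a binary form $P_0(a,b)$ which is nonnegative on $\mathbb R_+^2$. Such a form is either positive semidefinite or has nonnegative coefficients.

Substituting $(a,b,\tau)=\omega$ therefore gives a conic kernel:
$$P\big(\rho(x)v_1+\rho(y)v_2,\ \xi-\eta\big)+\varepsilon|\xi-\eta|^2\succeq0.$$
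Together with (15) and (12), this proves (13), and hence Proposition 3.1. ∎
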